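# How Necessary Is a Terminal Covariance? A Sharp Converse for Stochastic Model Predictive Control of Polytopic Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic model predictive control of a polytopic time-varying system can be made recursively feasible by a terminal covariance, computed from a linear matrix inequality (LMI). The chance constraints themselves involve no moments, so failure of this LMI leaves open whether some other terminal constraint exists. We determine how far the LMI is from being necessary. We assume nondegenerate Gaussian noise, a bounded state constraint set with total risk below one, and a terminal controller that does not see the current parameter. If any such controller, possibly nonlinear or randomized, meets the chance constraints along every deterministic parameter sequence, then the best contraction rate allowed by the LMI is at most a constant $M(\Theta)$. This constant depends only on the parameter polytope $\Theta$, and it is optimal for every polytope. It equals $e^{4G/\pi}=3.2099\ldots$ for a segment, where $G$ is Catalan's constant, and lies between $2N_p-2$ and $2N_p$ for a simplex with $N_p$ vertices. The systems that approach the bound admit a terminal constraint when the noise is small, although no such controller keeps even their first moment bounded.

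## 1 Introduction

Recursive feasibility of stochastic model predictive control (SMPC) is usually obtained by steering the predicted state distribution into a set of distributions that a terminal controller leaves invariant. If the system matrices vary in a polytope, this invariance must hold for whichever matrices appear after the prediction horizon. Knaup and Tsiotras [1] construct such a set from Gaussian distributions, whose covariances are bounded by the solution of a semidefinite program with one LMI per vertex.

Their condition is sufficient. This paper asks what may be concluded when it fails. A chance constraint restricts only a quantile of the state, and a controller may keep the quantiles small while rare trajectories drive all moments of order at least one to infinity. Thus, neither infeasibility of the LMI nor a deterministic instability proof rules out a terminal constraint.

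We show that the LMI is nevertheless necessary up to a factor in the contraction rate, and we identify that factor exactly. It is the best constant in an inequality for products of affine functions on the parameter polytope, and it does not depend on the state dimension or the risk levels. The result concerns terminal controllers that, as in [1], act without knowing the current parameter. It assumes nondegenerate noise and a bounded state constraint set with total risk below one. We also show that no such factor exists if the controller has a finite preview of the parameters, or if the size of the uncertainty is scaled instead of the rate.

### 1.1 Literature Review

Recursive feasibility under unbounded disturbances is established in [2,3,4] for time-invariant systems and in [1] for polytopic systems. These works give sufficient conditions. The authors of [5] show that Markovian affine policies are as good as history-dependent affine policies for finite-horizon chance-constrained covariance steering, and they leave open the comparison with nonlinear policies.

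In deterministic robust control, nonlinear feedback can outperform linear feedback, both for time-varying parameters [6] and for unknown constant ones [7]. For systems without inputs, the best quadratic bound exceeds the joint spectral radius by a factor of at most $\sqrt{n_x}$ [8] and at most $\sqrt{N_p}$ [9]. These comparisons concern worst-case growth and do not constrain quantiles.

The gap between moment stability and logarithmic stability is classical for random linear recursions [10]. It is analyzed in [11] for scalar control systems with i.i.d. gains of known distribution. The closest idea to ours is that of Altschuler and Parrilo [12], who show that arcsine-distributed stepsizes accelerate gradient descent on separable functions, and who use the same distribution for a lower bound. Our scalar example is an instance of their idea. General systems require a different constant, a different distribution, and a link to the LMI.

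Our constant is an affine analogue of the linear polarization constant of a normed space [13,14]. On a segment it is the Kneser–Borwein constant for products of polynomials [15,16]. To our knowledge, it has not previously been connected with stabilization. Table 1 summarizes the comparison.

*Table 1. Comparison with the closest results.*

| Work | Systems | Benchmark | Conclusion |
|---|---|---|---|
| [1] | polytopic | chance constraints | LMI is sufficient for a terminal covariance |
| [8,9] | polytopic, no input | worst-case growth | LMI is necessary up to $\sqrt{n_x}$ or $\sqrt{N_p}$ |
| [11,12] | scalar or separable | logarithmic growth | exact thresholds |
| This paper | polytopic | chance constraints, any policy without preview | LMI is necessary up to the sharp factor $M(\Theta)$ |

## 2 Problem Formulation

Consider the system
$$x_{k+1}=A(\theta_k)x_k+B(\theta_k)u_k+D(\theta_k)w_k+r(\theta_k), \tag{1}$$
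where $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, and the $w_k\sim\mathcal N(0,I)$ are independent. The maps $A,B,D,r$ are affine on a polytope $\Theta\subset\mathbb R^d$, $d\ge1$, with nonempty interior and vertices $\theta^1,\dots,\theta^{N_p}$. We write $A^\ell=A(\theta^\ell)$, and similarly for $B,D,r$. Every model in [1] has this form, with $\Theta$ a simplex. A *parameter sequence* is any deterministic sequence in $\Theta$.

The chance constraints are
$$\Pr(\alpha_{x,i}^\top x_k\le\beta_{x,i})\ge1-p_{x,i},\qquad \Pr(\alpha_{u,j}^\top u_k\le\beta_{u,j})\ge1-p_{u,j}, \tag{2}$$
for finitely many $i$ and $j$. The corresponding half-spaces intersect in sets $\mathcal X$ and $\mathcal U$.

**Assumption 1.** $D(\theta)D(\theta)^\top\succ0$ on $\Theta$, the set $\mathcal X$ is bounded, and $\sum_ip_{x,i}<1$.

A *policy* selects $u_k$ as a Borel function of $x_0,\dots,x_k$ and a random seed. This function may depend arbitrarily on $k$ and $\theta_0,\dots,\theta_{k-1}$. The initial state and the seed are independent of the noise. A *policy with preview $N$* may also depend on $\theta_k,\dots,\theta_{k+N-1}$.

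**Definition 1.** A *terminal family* is a nonempty set $\mathcal T$ of distributions on $\mathbb R^{n_x}$ with the following property. For each member there is a Borel feedback $\rho$ such that, if $x$ has that distribution and $u=\rho(x)$, then (2) holds and the successor state has distribution in $\mathcal T$ for every $\theta\in\Theta$.

This is the invariance hypothesis of [1, Section 3] without the restriction to Gaussian distributions. Suppose that an SMPC problem is initialized at the previously predicted distribution and must end in $\mathcal T$. Shifting a feasible plan and appending $\rho$ then proves recursive feasibility.

The terminal covariance in [1, Section 4] is a matrix $\Sigma_f$ satisfying, for some gain $L$,
$$\Sigma_f\succeq(A^\ell+B^\ell L)\Sigma_f(A^\ell+B^\ell L)^\top+D^\ell D^{\ell\top},\qquad \ell=1,\dots,N_p. \tag{3}$$
Define the *LMI rate*
$$\gamma^\ast=\inf\{\gamma>0:\ \exists\,\Sigma\succ0,\ L\ \text{ with }\ (A^\ell+B^\ell L)\Sigma(A^\ell+B^\ell L)^\top\preceq\gamma^2\Sigma\ \text{ for all }\ell\}.$$
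It can be computed by bisection over semidefinite programs. Under Assumption 1, rescaling $\Sigma$ shows that (3) has a positive semidefinite solution if and only if $\gamma^\ast<1$.

Our aim is to find how large $\gamma^\ast$ can be when a terminal family exists. For a real function on $\Theta$, let $\|f\|=\max_\Theta|f|$, and define
$$M(\Theta)=\sup\left(\frac{\|f_1\|\cdots\|f_J\|}{\|f_1\cdots f_J\|}\right)^{1/J}, \tag{4}$$
where the supremum is over all $J\ge1$ and all nonzero real affine functions $f_1,\dots,f_J$. Section 3 proves the bound $\gamma^\ast\le M(\Theta)$. Section 4 shows that it is optimal and evaluates it.

## 3 Necessary Conditions for a Terminal Constraint

We write $M=M(\Theta)$ and use the convention $0^{-s}=\infty$.

**Theorem 1.** *Let Assumption 1 hold and let $\gamma^\ast>M$. There are $C>0$ and $\lambda\in(0,1)$ such that, for every policy and every initial distribution, some parameter sequence gives*
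$$\Pr(x_k\in\mathcal X)\le C\lambda^k,\qquad k=0,1,\dots$$
*Consequently, no terminal family exists.*

The proof uses two lemmas. The first supplies a distribution on $\Theta$ under which no affine function is typically small. Call a constant $c$ *admissible* if some probability measure $\nu$ on $\Theta$ satisfies
$$\int\log|f|\,d\nu\ge\log(\|f\|/c)\quad\text{for all nonzero affine }f. \tag{5}$$
Part (a) below is a version of the equality between discrete and continuous Chebyshev constants [17].

**Lemma 1.**

*(a) $M$ is the smallest admissible constant, and $M\le2ed$.*

*(b) For every $\kappa>M$ there are a probability measure $\nu$ on $\Theta$ and $s\in(0,1/4]$ such that*
$$\int|f|^{-s}d\nu\le(\kappa/\|f\|)^s\quad\text{for all nonzero affine }f. \tag{6}$$

*Proof.* (a) Summing (5) over $f_1,\dots,f_J$ shows that every admissible constant is at least $M$.

Let $\mathcal F$ be the compact set of affine functions with $\|f\|=1$, and let $U$ be uniform on $\Theta$. We claim that
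$$\Pr(|f(U)|\le t)\le2dt,\qquad f\in\mathcal F,\ t>0. \tag{7}$$
We may assume that $t<1$ and that $f(\bar\theta)=1$ for some $\bar\theta\in\Theta$. Write $U=\bar\theta+\tau(b-\bar\theta)$, where $b$ is the far end of the chord from $\bar\theta$ through $U$. The variable $\tau\in[0,1]$ is independent of $b$ and has distribution function $\tau^d$. Given $b$, the event $|1-\tau(1-f(b))|\le t$ is either empty or confines $\tau$ to an interval $[\tau_1,\tau_2]\subseteq[0,1]$ with $\tau_1/\tau_2\ge(1-t)/(1+t)$. Its probability is at most $1-((1-t)/(1+t))^d\le2dt$, which proves (7).

Comparison with a uniform variable on $[0,c]$ gives the implication
$$\Pr(|Z|\le t)\le t/c\ \text{ for all }t>0\quad\Longrightarrow\quad\mathbb E\log|Z|\ge\log(c/e). \tag{8}$$
Hence $2ed$ is admissible.

It remains to show that $M$ is admissible. For $\epsilon>0$, the kernel $K_\epsilon(\theta,f)=\log\max\{|f(\theta)|,\epsilon\}$ is continuous on $\Theta\times\mathcal F$. By (4),
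$$\max_\theta\int K_\epsilon(\theta,f)\,d\pi(f)\ge-\log M$$
for every empirical measure $\pi$ on $\mathcal F$. By weak density, this holds for every probability measure $\pi$. The minimax theorem then shows that the set of $\nu$ with $\int K_\epsilon(\theta,f)\,d\nu\ge-\log M$ for all $f\in\mathcal F$ is nonempty. These sets are weakly compact and shrink as $\epsilon\downarrow0$, so they have a common element $\nu_0$. By monotone convergence, $\nu_0$ satisfies (5) with $c=M$.

(b) Choose $\epsilon\in(0,1/2)$ with $M/(1-2\epsilon)<\kappa$. Let $\nu$ be the distribution of $(1-\epsilon)\theta+\epsilon U$, where $\theta\sim\nu_0$ is independent of $U$. Fix $f\in\mathcal F$ and put $Z=-\log|f|$.

For fixed $U$, the affine function $(1-\epsilon)f+\epsilon f(U)$ has norm at least $1-2\epsilon$. Therefore $\int Z\,d\nu\le\log(M/(1-2\epsilon))$. Moreover, $\nu$ is a mixture of uniform distributions on subsets of relative volume $\epsilon^d$, so (7) gives $\nu(|f|\le t)\le2d\epsilon^{-d}t$. Thus $\int Z^2e^{|Z|/4}d\nu\le C_0$, with $C_0$ independent of $f$. For $0<s\le1/4$,
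$$e^{sZ}\le1+sZ+s^2Z^2e^{|Z|/4}. \tag{9}$$
It follows that
$$\int|f|^{-s}d\nu\le1+s\log\frac{M}{1-2\epsilon}+C_0s^2\le1+s\log\kappa\le\kappa^s$$
for all sufficiently small $s$, uniformly on $\mathcal F$. ∎

The second lemma is semidefinite duality. We write $|x|_Y^2=x^\top Yx$.

**Lemma 2.** *If $0<\gamma<\gamma^\ast$, there are $Y_1,\dots,Y_{N_p}\succeq0$, not all zero, such that*
$$\sum_\ell|A^\ell x+B^\ell u|_{Y_\ell}^2\ge\gamma^2\sum_\ell|x|_{Y_\ell}^2\quad\text{for all }x,u. \tag{10}$$

*Proof.* Let $W_\ell=[A^\ell\ \ B^\ell]$. For $\Xi\succeq0$ of size $n_x+n_u$, with blocks $\Xi_{xx},\Xi_{ux},\Xi_{uu}$, consider the matrices $\gamma^2\Xi_{xx}-W_\ell\Xi W_\ell^\top$.

Suppose that they are all positive definite. Then $\Sigma=\Xi_{xx}\succ0$. With $L=\Xi_{ux}\Sigma^{-1}$, the Schur complement gives
$$\Xi\succeq\begin{bmatrix}I\\L\end{bmatrix}\Sigma\begin{bmatrix}I\\L\end{bmatrix}^\top.$$
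This implies $\gamma^\ast\le\gamma$, a contradiction.

The convex cone of these tuples of matrices is therefore disjoint from the open cone of positive definite tuples. Separation yields $Y_\ell\succeq0$, not all zero, with $\sum_\ell\operatorname{tr}\,Y_\ell(\gamma^2\Xi_{xx}-W_\ell\Xi W_\ell^\top)\le0$ for all $\Xi\succeq0$. Taking $\Xi$ of rank one gives (10). ∎

*Proof of Theorem 1.* Choose $M<\kappa<\gamma_1<\gamma<\gamma^\ast$. Take $\nu,s$ from Lemma 1(b) and $Y_\ell$ from Lemma 2. Define the nonzero seminorm $V(x)=(\sum_\ell|x|_{Y_\ell}^2)^{1/2}$.

*Step 1.* We show that every affine map $y:\Theta\to\mathbb R^{n_x}$ satisfies
$$\int V(y(\theta))^{-s}d\nu\le\kappa^s\Big(\sum_\ell|y(\theta^\ell)|_{Y_\ell}^2\Big)^{-s/2}. \tag{11}$$
Write $Y_\ell=\sum_ic_{\ell i}c_{\ell i}^\top$ and $f_{\ell i}=c_{\ell i}^\top y$. Discard the functions that vanish identically; if none remain, (11) is trivial. Set $a^2=\sum_{\ell,i}\|f_{\ell i}\|^2$. Since $V(y)^2=\sum f_{\ell i}^2$, convexity of $t\mapsto t^{-s/2}$ gives
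$$V(y)^{-s}\le a^{-s}\sum_{\ell,i}\frac{\|f_{\ell i}\|^2}{a^2}\left(\frac{|f_{\ell i}|}{\|f_{\ell i}\|}\right)^{-s}.$$
By (6), the integral of the right side is at most $(\kappa/a)^s$. Finally, $a^2\ge\sum_{\ell,i}f_{\ell i}(\theta^\ell)^2=\sum_\ell|y(\theta^\ell)|_{Y_\ell}^2$, which proves (11).

*Step 2.* For $R>0$, let $h(x)=\min\{1,(R/V(x))^s\}$. Given $x$ and $u$, let $x^+(\theta)$ be the right side of (1), with noise $w$. We show that, for large $R$, there is $\lambda\in(0,1)$ with
$$\int\mathbb E\,h(x^+(\theta))\,d\nu\le\lambda h(x)\quad\text{for all }x,u. \tag{12}$$
Put $\eta(w)=(\sum_\ell|D^\ell w+r^\ell|_{Y_\ell}^2)^{1/2}$. By (10) and the triangle inequality,
$$\Big(\sum_\ell|x^+(\theta^\ell)|_{Y_\ell}^2\Big)^{1/2}\ge\gamma V(x)-\eta(w).$$

Suppose first that $V(x)\ge R$. On the event $\eta(w)\le(\gamma-\gamma_1)V(x)$, inequality (11) gives $\int h(x^+)\,d\nu\le(\kappa/\gamma_1)^sh(x)$. By Markov's inequality, the complementary event has probability at most $C_1R^{-s}h(x)$, where $C_1=\mathbb E[\eta^s]/(\gamma-\gamma_1)^s$. Fix $R$ so that $(\kappa/\gamma_1)^s+C_1R^{-s}<1$. As $h\le1$, this settles the first case.

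Suppose next that $V(x)<R$, so that $h(x)=1$. Let $c$ be one of the nonzero vectors $c_{\ell i}$. By Assumption 1, $c^\top x^+(\theta)$ is Gaussian with variance bounded below uniformly in $\theta$. Hence
$$\Pr(V(x^+)\ge2R)\ge\Pr(|c^\top x^+|\ge2R)\ge p_0$$
for some $p_0>0$ independent of $x,u,\theta$. Thus $\mathbb E\,h(x^+)\le1-p_0(1-2^{-s})$, which completes the proof of (12).

*Step 3.* Fix a policy, and suppose that $\theta_0,\dots,\theta_{k-1}$ have been chosen. The pair $(x_k,u_k)$ is independent of $w_k$, and its distribution does not depend on $\theta_k$. Averaging (12) over this pair shows that some $\theta_k\in\Theta$ gives $\mathbb E\,h(x_{k+1})\le\lambda\,\mathbb E\,h(x_k)$. The resulting sequence satisfies
$$\Pr(x_k\in\mathcal X)\le\lambda^k/\inf_{\mathcal X}h,$$
and the infimum is positive because $\mathcal X$ is bounded.

Finally, a terminal family would define a policy: start from one of its members and always apply the feedback assigned to the current distribution. This policy would give $\Pr(x_k\in\mathcal X)\ge1-\sum_ip_{x,i}>0$ for all $k$ and all parameter sequences, a contradiction. ∎

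**Remark 1.** The measure $\nu$ depends only on $\Theta$ and $\kappa$. One distribution of parameters therefore serves for every system with $\gamma^\ast>\kappa$ and every policy.

## 4 Sharpness of the Bound

We now build a system from any affine functions $f_1,\dots,f_J$ on $\Theta$, $J\ge2$, and an integer $H\ge J$. The scalar states are $\xi$ and $z_{j,i}$, for $j=1,\dots,J$ and $i=0,\dots,H$. The input is $u\in\mathbb R^{J-1}$. Define
$$y=\sum_jz_{j,H},\qquad q_j=u_j\ \ (j<J),\qquad q_J=y-\sum_{j<J}u_j.$$
The dynamics are
$$z_{j,0}^+=q_j,\qquad z_{j,i}^+=f_j(\theta)z_{j,i-1}\ \ (1\le i\le H),\qquad\xi^+=0, \tag{13}$$
with independent $\mathcal N(0,\sigma^2)$ noise added to every equation. This is of the form (1), with constant $B$, $D=\sigma I$ and $r=0$. The controller divides $y$ among $J$ delay lines, whose outputs are added together again. The state $\xi$ serves only as a source of randomness.

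Iterating (13) gives
$$y_{k+H+1}=\sum_jF_{j,k}\,q_{j,k}+\sigma\tilde w_k,\qquad F_{j,k}=\prod_{t=1}^Hf_j(\theta_{k+t}), \tag{14}$$
where $\tilde w_k$ is a linear function of $w_k,\dots,w_{k+H}$ with uniformly bounded deterministic coefficients.

**Lemma 3.** *Let the $f_j$ be pairwise linearly independent, with $\|f_1\cdots f_J\|<1$. Let $\Theta'\subseteq\Theta$ be a polytope with nonempty interior, and let $1\le\gamma<a:=\min_j\max_{\Theta'}|f_j|$. For all sufficiently large $H$, system (13) has the following properties.*

*(a) If $\mathcal X$ and $\mathcal U$ contain the origin in their interiors and all risk levels are positive, then a terminal family exists over $\Theta$ for all sufficiently small $\sigma>0$. It uses a single deterministic static feedback.*

*(b) For every $\sigma>0$, every policy and every initial distribution, some parameter sequence in $\Theta'$ gives $\sup_k\gamma^{-k}\,\mathbb E|x_k|=\infty$.*

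*Proof.* (a) Divide $\mathbb R$ into $J$ intervals of equal probability under $\mathcal N(0,\sigma^2)$. Let $\iota(\xi)$ be the index of the interval containing $\xi$. Use the feedback for which $q_j=y$ if $j=\iota(\xi)$, and $q_j=0$ otherwise. Start from $x_0=0$. For $k\ge1$, the index $\iota(\xi_k)$ is uniform and independent of $y_k$, while $y_0=0$. For $0<s\le1$, equation (14) therefore gives
$$\mathbb E|y_{k+H+1}|^s\le\Big(\frac1J\sum_j|F_{j,k}|^s\Big)\mathbb E|y_k|^s+C\sigma^s. \tag{15}$$

At each point of $\Theta^H$ we have $\prod_j|F_{j,k}|<1$. Power means decrease to the geometric mean as $s\downarrow0$. Hence the open subsets of $\Theta^H$ on which the bracket in (15) is below one increase as $s\downarrow0$ and cover $\Theta^H$. By compactness, a single $s$ makes the bracket at most some $\lambda<1$ everywhere.

The values $y_0,\dots,y_H$ involve only noise, so $\mathbb E|y_k|^s\le C'\sigma^s$ for all $k$ and all parameter sequences. Each entry of $x_k$ and $u_k$ is bounded by a constant times the sum of $|y_t|+\sigma|w_t|$ over $\max\{0,k-H-1\}\le t\le k$. Thus $\mathbb E(|x_k|+|u_k|)^s\le C''\sigma^s$, and Markov's inequality gives (2) for small $\sigma$. The distributions of $x_k$, over all $k$ and all parameter sequences, form a terminal family.

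(b) For $i\ne j$, linear independence provides a linear combination $\Lambda_{ij}$ of two point evaluations in $\Theta'$ with $\Lambda_{ij}f_i=0$ and $\Lambda_{ij}f_j=1$. Let $K$ bound the sum of the absolute values of the two coefficients, for all $i,j$. Given reals $c_1,\dots,c_J$, consider
$$P(\vartheta_1,\dots,\vartheta_H)=\sum_ic_i\prod_{t=1}^Hf_i(\vartheta_t).$$
Choose $j$ with $|c_j|\ge|\sum_ic_i|/J$. Apply the functionals $\Lambda_{ij}$, $i\ne j$, to the first $J-1$ variables, one to each. Set the other variables equal to a maximizer of $|f_j|$ on $\Theta'$. Only the $j$th term survives, and we obtain
$$\max_{(\Theta')^H}|P|\ge\Gamma\,\Big|\sum_ic_i\Big|,\qquad\Gamma=\frac{a^{H-J+1}}{JK^{J-1}}. \tag{16}$$
Take $H$ large enough that $\Gamma>\gamma^{H+1}$.

We construct the parameter sequence in blocks. If $\mathbb E|x_k|=\infty$ at any stage, the claim holds, so assume that this does not occur. Let $\chi$ be the sign of the contribution of $w_0$ to $y_1$. Then $\mathbb E[\chi y_1]>0$.

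At each time $k=1+n(H+1)$, $n\ge0$, set $c_j=\mathbb E[\chi q_{j,k}]$. These numbers are finite, because $q_{j,k}$ plus noise is an entry of $x_{k+1}$. They sum to $\mathbb E[\chi y_k]$ and do not depend on $\theta_{k+1},\dots,\theta_{k+H}$. Choose these $H$ parameters to attain the maximum in (16). The parameters $\theta_0$ and $\theta_k$ are arbitrary points of $\Theta'$. Since $\tilde w_k$ is centered and independent of $\chi$, equation (14) gives
$$|\mathbb E[\chi y_{k+H+1}]|\ge\Gamma\,|\mathbb E[\chi y_k]|.$$
Thus $\mathbb E|y_{1+n(H+1)}|\ge\Gamma^n\,\mathbb E[\chi y_1]$, which proves (b). ∎

**Theorem 2.** *Fix a polytope $\Theta$ and $1\le\gamma<M(\Theta)$. There is a system over $\Theta$ with $\gamma^\ast\ge\gamma$ that has properties (a) and (b) of Lemma 3, with $\Theta'=\Theta$. Under Assumption 1, none of its terminal families consists of Gaussian distributions.*

*Consequently, among all systems over $\Theta$ and constraints that satisfy Assumption 1 and admit a terminal family, the supremum of $\gamma^\ast$ is exactly $M(\Theta)$.*

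*Proof.* By (4) and rescaling, there are affine functions with $\|f_j\|>\gamma$ for all $j$ and $\|f_1\cdots f_J\|<1$. Necessarily $J\ge2$. A small perturbation makes them pairwise linearly independent, so Lemma 3 applies.

If $\gamma^\ast<\gamma$, some linear feedback has gain at most $\gamma_1<\gamma$ in a fixed norm, for all $\theta\in\Theta$. Starting from $x_0=0$, it gives $\mathbb E|x_k|\le C\sum_{i<k}\gamma_1^i\le C'\gamma^k$, contradicting (b).

Gaussian distributions that give a fixed positive probability to a fixed bounded set have uniformly bounded means and covariances. A Gaussian terminal family would therefore also contradict (b).

For the last claim, note that $M(\Theta)\ge2$, by applying (4) to $f$ and $1-f$ for an affine $f$ with range $[0,1]$. Let $\gamma\uparrow M(\Theta)$ and use Theorem 1. ∎

By property (b), the gap is not caused by the choice of a linear gain or of a single covariance bound. It remains for every terminal condition that bounds the first or second moment uniformly.

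### 4.1 Evaluation of the Constant

Part (i) below is the Kneser–Borwein constant [15,16]. We include a short proof because it also identifies an extremal parameter distribution.

**Theorem 3.** *Every polytope satisfies $M(\Theta)\le\min\{2N_p,2ed\}$. Moreover:*

*(i) for a segment, $M=e^{4G/\pi}=3.2099\ldots$, where $G$ is Catalan's constant;*

*(ii) for a simplex with $N_p$ vertices, $2N_p-2\le M\le2N_p$;*

*(iii) for the box $[-1,1]^d$, $\sqrt d\le M\le12\sqrt d$.*

*Proof.* Write a real number $x$ as $1+(\zeta+\zeta^{-1})/2$. Here $|\zeta|=1$ if $x\in[0,2]$, and otherwise $\zeta$ is real with $0<|\zeta|<1$. In $L^2[0,\pi]$ we have the classical expansion
$$\log|x-1-\cos\phi|=-\log(2|\zeta|)-2\sum_{n\ge1}\frac{\operatorname{Re}(\zeta^n)}{n}\cos n\phi. \tag{17}$$
Let $X=1+\cos\phi$ with $\phi$ uniform, so that $X$ has the arcsine distribution and mean one. Then
$$\mathbb E\log|x-X|\ge-\log2,\quad\text{with equality for }x\in[0,2]. \tag{18}$$

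*Upper bound.* Put $m=N_p$, and let $X_1,\dots,X_m$ be independent copies of $X$. Let $\nu$ be the distribution of $\sum_\ell X_\ell\theta^\ell/\sum_\ell X_\ell$. Given $f$, choose a vertex where $|f|$ is largest, and condition on the variables of the other vertices. By (18),
$$\int\log|f|\,d\nu\ge\log(\|f\|/c_m),\qquad c_m=2\exp\mathbb E\log\sum_\ell X_\ell. \tag{19}$$
Jensen's inequality gives $c_m\le2m$. Lemma 1(a) now yields both general bounds.

(i) Take $\Theta=[-1,1]$. If $f$ has a zero in $\Theta$, the conditioning above uses (18) only at points of $[0,2]$, so (19) is an equality. Apply (5) to $f(\theta)=\theta-t$, whose norm is $1+|t|$, and average over $t=X-1$. By (18), every admissible $c$ satisfies
$$-\log2\ge\mathbb E\log(1+|X-1|)-\log c,$$
with equality for $c=c_2$. Hence
$$\log M=\log2+\frac2\pi\int_0^{\pi/2}\log(1+\cos\phi)\,d\phi=\frac{4G}{\pi}.$$

(ii) By (i), we may assume $m\ge3$. Use barycentric coordinates $\theta_1,\dots,\theta_m$. Let $T=1+\cos\phi$, where now $\phi$ has density $(1-\cos\phi)/\pi$ on $[0,\pi]$. This is a Marchenko–Pastur distribution on $[0,2]$, with mean $1/2$. By (17),
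$$\mathbb E\log|x-T|=\operatorname{Re}\zeta-\log(2|\zeta|)\le x-1-\log2,\qquad x\ge0.$$
Indeed, equality holds on $[0,2]$, and for $\zeta=e^{-\psi}$ the inequality reads $\psi\le\sinh\psi$.

Consider the random affine function $f(\theta)=\theta_i-T/m$, with $i$ uniform and independent of $T$. For every $\theta$ in the simplex,
$$\mathbb E\log|f(\theta)|\le-\log m+\frac1m\sum_i(m\theta_i-1-\log2)=-\log(2m).$$
Also $\|f\|\ge1-T/m$, so concavity on $[0,2]$ gives $\mathbb E\log\|f\|\ge\frac14\log(1-2/m)$. Averaging (5) over $f$ yields $M\ge2m(1-2/m)^{1/4}$. This is at least $2m-2$, since $(1-1/m)^4\le1-2/m$ for $m\ge3$.

(iii) The $2^d$ functions $\sum_i\pm\theta_i$ have norm $d$, and their mean square at any point of the box is at most $d$. Their geometric mean is thus at most $\sqrt d$, and (4) gives the lower bound.

For the upper bound, let $\nu$ be uniform and $f=f_0+b^\top\theta$. If $|f_0|\ge2\|b\|_1$, then $|f|\ge\|f\|/3$ everywhere. Otherwise, $\|f\|\le3\sqrt d\,|b|$. Ball's theorem [18] states that every hyperplane section of the unit cube has volume at most $\sqrt2$. The density of $f$ is therefore at most $1/(\sqrt2|b|)$. By (8), the constant $3\sqrt2\,e\sqrt d<12\sqrt d$ is admissible. ∎

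### 4.2 Two Limits of the Converse

Theorem 1 rescales the rate. One might instead hope to recover (3) by shrinking the uncertainty set by a fixed factor. This is impossible.

**Corollary 1.** *For every $\epsilon\in(0,1)$ there is a system over $[-1,1]$ with property (a) of Lemma 3 for which (3) is infeasible even over $[-\epsilon,\epsilon]$.*

*Proof.* Apply Lemma 3 with $f_{1,2}=g(1\pm\theta)$, where $1/(1+\epsilon)<g<1$, and with $\Theta'=[-\epsilon,\epsilon]$ and $\gamma=1$. A solution of (3) over $\Theta'$ would give a linear feedback contradicting (b). ∎

It is also essential that the terminal controller has no preview. With preview, chance constraints place no bound on the growth of moments, even for two vertices.

**Proposition 1.** *Let $N\ge1$ and $\gamma\ge1$. There is a system over $[0,1]$, with $D=\sigma I$ and $r=0$, that has the following properties.*

*(a) For constraints as in Lemma 3(a) and small $\sigma$, a feedback depending on $(x_k,\theta_k)$ satisfies (2) from $x_0=0$, at all times and for all parameter sequences.*

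*(b) For every policy with preview $N$, some parameter sequence gives $\sup_k\gamma^{-k}\,\mathbb E|x_k|=\infty$.*

*Proof.* Let $b_1=\theta$, $b_2=1-\theta$, and $g>2\gamma^{N+2}$. The inputs are $u_0,u_1,u_2$. With $q_1=u_0$ and $q_2=y-u_0$, take, for $j=1,2$ and $1\le i<N$,
$$z_{j,1}^+=q_j,\quad z_{j,i+1}^+=z_{j,i},\quad v_j^+=z_{j,N}+b_j(\theta)u_j,\quad y^+=g\sum_j(1-b_j(\theta))v_j,\quad\xi^+=0,$$
with noise added as in (13).

(a) Assign $y$ to the line $\iota(\xi)$, as before. Set $u_j=-z_{j,N}/b_j(\theta)$ if $b_j(\theta)\ge1/2$, and $u_j=0$ otherwise. Then (14) holds with period $N+2$ and
$$F_{j,k}=g\,\big(1-b_j(\theta_{k+N+1})\big)\,\mathbf 1\{b_j(\theta_{k+N})<1/2\}.$$
One of these two numbers is always zero. The bracket in (15) is thus at most $g^s/2$, which is below one for small $s$. The rest of the proof of Lemma 3(a) applies.

(b) Define $\chi$ and treat infinite expectations as in Lemma 3(b). At each time $k=1+n(N+2)$, choose $j$ with $|\mathbb E[\chi q_{j,k}]|\ge|\mathbb E[\chi y_k]|/2$. This choice involves only parameters up to time $k+N-1$. Set $\theta_{k+N}=\theta_{k+N+1}$ equal to the zero of $b_j$. All parameters not assigned in this way are zero. Then $y_{k+N+2}$ equals $gq_{j,k}$ plus centered noise independent of $\chi$. Hence $|\mathbb E[\chi y_k]|$ grows by a factor of at least $g/2>\gamma^{N+2}$ every $N+2$ steps. ∎

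## 5 Example

We illustrate the results on a system whose threshold can be computed by hand:
$$x_{k+1}=\theta_kx_k+u_k+\sigma w_k,\qquad|\theta_k|\le\delta.$$
Here $\gamma^\ast=\delta$, so a terminal covariance exists exactly when $\delta<1$.

Following the idea of [12], let $t_1,\dots,t_J$ be the zeros of the Chebyshev polynomial of degree $J$, scaled to $[-\delta,\delta]$. Apply $u_k=-t_jx_k$, drawing $j$ uniformly and independently at each step. On $[-\delta,\delta]$ we have $\prod_j|\theta-t_j|\le2(\delta/2)^J$. If $\delta<2^{1-1/J}$, the argument following (15) shows that this policy meets the chance constraints from $x_0=0$ for small $\sigma$, with constraints as in Lemma 3(a). Table 2 lists the resulting thresholds.

*Table 2. Parameter ranges tolerated by $J$ randomly selected gains.*

| $J$ | 1 | 2 | 4 | 8 | $\to\infty$ |
|---|---|---|---|---|---|
| Threshold on $\delta$ | 1 | 1.414 | 1.682 | 1.834 | 2 |

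Under Assumption 1, no policy succeeds if $\delta>2$. To see this, let $\nu$ be the arcsine distribution on $[-\delta,\delta]$. By (18), $\int\log|\theta-t|\,d\nu\ge\log(\delta/2)>0$ for all real $t$. Also, $\nu(|\theta-t|\le\tau)\le C\sqrt\tau$ uniformly in $t$. Apply (9) for $|t|\le\delta+2$, and use $|\theta-t|\ge2$ otherwise. This gives $s>0$ and $\lambda_1<1$ with $\int|\theta-t|^{-s}d\nu\le\lambda_1$ for all $t$. Therefore
$$\int|\theta x+u+\sigma w|^{-s}d\nu\le\lambda_1|x|^{-s},$$
and Steps 2 and 3 of the proof of Theorem 1 apply with $V(x)=|x|$.

This scalar system thus has a gap of exactly $2$. The larger value $3.2099\ldots$ is approached by the delay lines of Section 4.

## 6 Conclusion

We have proved a converse to the terminal covariance condition of [1], for nondegenerate noise and a bounded state constraint set with total risk below one. If any terminal family exists, the LMI rate is at most $M(\Theta)$, and this bound is optimal for every parameter polytope. A computed rate above $3.21$ for a segment, or above $2N_p$ in general, therefore rules out every terminal controller that acts without preview.

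Between $1$ and $M(\Theta)$, there are systems with terminal families but no Gaussian ones. Their controllers accept rare, very large excursions, so they mark the limit of what chance constraints imply and are not proposed as practical designs. The exact value of $M(\Theta)$ for larger simplices, and the best bound at a fixed state dimension, remain open.

## References

[1] J. W. Knaup and P. Tsiotras. Recursively feasible stochastic model predictive control for time-varying linear systems subject to unbounded disturbances. arXiv:2410.11107, 2024.

[2] M. Farina, L. Giulioni, L. Magni, and R. Scattolini. A probabilistic approach to model predictive control. *IEEE Conference on Decision and Control*, 2013.

[3] L. Hewing, K. P. Wabersich, and M. N. Zeilinger. Recursively feasible stochastic model predictive control using indirect feedback. *Automatica*, 119, 2020.

[4] M. Bartos, A. Didier, J. Sieber, J. Köhler, and M. N. Zeilinger. Stochastic MPC with online-optimized policies and closed-loop guarantees. arXiv:2502.06469, 2025.

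[5] N. Kumagai and K. Oguri. On the optimality of Markovian policies for chance-constrained covariance steering. arXiv:2608.22589, 2026.

[6] F. Blanchini and A. Megretski. Robust state feedback control of LTV systems: nonlinear is better than linear. *IEEE Transactions on Automatic Control*, 44, 1999.

[7] A. Shakouri, M. Heidema, and H. J. van Waarde. Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010, 2026.

[8] T. Ando and M.-H. Shih. Simultaneous contractibility. *SIAM Journal on Matrix Analysis and Applications*, 19, 1998.

[9] V. D. Blondel and Yu. Nesterov. Computationally efficient approximations of the joint spectral radius. *SIAM Journal on Matrix Analysis and Applications*, 27, 2005.

[10] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131, 1973.

[11] G. Ranade and A. Sahai. Control capacity. arXiv:1701.04187, 2017.

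[12] J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.

[13] C. Benítez, Y. Sarantopoulos, and A. Tonge. Lower bounds for norms of products of polynomials. *Mathematical Proceedings of the Cambridge Philosophical Society*, 124, 1998.

[14] D. Carando, D. Pinasco, and J. T. Rodríguez. On the linear polarization constants of finite dimensional spaces. arXiv:1703.06316, 2017.

[15] P. B. Borwein. Exact inequalities for the norms of factors of polynomials. *Canadian Journal of Mathematics*, 46, 1994.

[16] I. E. Pritsker and S. Ruscheweyh. Inequalities for products of polynomials I. *Mathematica Scandinavica*, 104, 2009.

[17] M. Ohtsuka. On various definitions of capacity and related notions. *Nagoya Mathematical Journal*, 30, 1967.

[18] K. Ball. Cube slicing in $\mathbb R^n$. *Proceedings of the American Mathematical Society*, 97, 1986.
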